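\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}{\indent Lemma}
\newtheorem{definition}{\indent Definition}
\newtheorem{assumption}{\indent Assumption}
\theoremstyle{definition}
\newtheorem{remark}{\indent Remark}
\newtheorem{example}{\indent Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\gf}{\nabla\boldsymbol{f}}

\begin{document}
\title{A Short Convergence Proof for Distributed Stochastic Gradient Descent with Strategic Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Wang recently proposed pairwise payments that discourage gradient manipulation in distributed stochastic gradient descent. Their convergence theorem gives the rate $\cO(T^{-v})$ for strongly convex objectives and $\cO(T^{-(1-v)})$ for convex objectives, with stepsizes of order $t^{-v}$. We give a short, self-contained proof of both rates over the whole parameter range. One inequality, obtained by completing a square, yields both the stability and the convergence of the algorithm. When the agents obey the deviation bounds used in the original proof, we need no additional hypothesis. To derive the rates from the payments themselves, we add one: the gradient variance is bounded away from zero. A two-agent example shows that the theorem is false if this hypothesis is simply dropped. We also show that the accompanying incentive-compatibility theorem is false as stated, and we prove a finite-gain version for strongly convex objectives.
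\end{abstract}

\section{Introduction}\label{sec:intro}
In distributed stochastic gradient descent (SGD), each agent averages its model with those of its neighbors and takes a local gradient step~\cite{NO,RNV}. When the data are heterogeneous, an agent can move the common limit toward its own minimizer by inflating its gradients. Chen and Wang~\cite{CW} counter this with payments between neighbors that are computed from second differences of the iterates. Their Theorem~1 states that the algorithm then converges to an exact minimizer, at explicit rates, although the agents act strategically. Their Theorem~2 bounds the total gain from manipulation.

The proof of the convergence theorem in~\cite{CW} occupies three appendices. It uses coupled recursions for averages and disagreements, a weighted Lyapunov function, an auxiliary decaying sequence, and four lemmas from other papers. In this article, we replace it with a short argument that imports no convergence result. Neither theorem of~\cite{CW} holds exactly as printed, so we do not prove the printed statements. Table~\ref{tab} lists what we prove and what fails.

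\subsection{Related literature}
\noindent\textbf{Payments for truthful learning.} Dorner \emph{et al.}~\cite{Dorner} and Chakarov \emph{et al.}~\cite{Chakarov} analyze quadratic payments collected by a server. The serverless mechanism studied here is due to~\cite{CW}, and we know of no other analysis of it. From~\cite{Chakarov,CW} we take the plan of weighing a reward gain that is at most linear in a deviation against a payment that is quadratic in it.

\noindent\textbf{Convergence and stability of distributed SGD.} Our tools have classical origins. The basic inequality below is a form of the cocoercivity of $I-W$, where $W$ is the coupling matrix, and it reflects the view of mixing as a gradient step on a penalty~\cite{YLY}. Our reference point in the strongly convex case approximates the fixed point studied in~\cite{LM,VMD}, and the resulting recursion is of Chung's type~\cite{Chung}. Convergence under a diminishing bias goes back at least to~\cite{RNV}. Coupling two runs through common samples is the method of~\cite{HRS,RR}. Conditioning on the state one mixing time earlier is standard for Markovian noise~\cite{Duchi}.

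\begin{table}[h]
\centering
\caption{The statements of~\cite{CW} and their status in this article.}\label{tab}
\begin{tabular}{lll}
\hline
Statement & Status & Where\\
\hline
Both rates, under the deviation bounds of~\cite{CW} & proved with no added hypothesis & Theorem~\ref{T1}(b)\\
Both rates, derived from the payments & proved for nondegenerate noise; false in general & Theorem~\ref{T1}(a), Example~\ref{E1}\\
Finite gain for arbitrary actions & false & Example~\ref{E3}\\
Finite gain for actions with nonnegative gain & proved for strongly convex $f_i$ and nondegenerate noise & Theorem~\ref{T2}\\
 & false for general convex $f_i$ & Example~\ref{E4}\\
Gain of order $\delta$ & false & Example~\ref{E3}\\
\hline
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We show that a distributed step obeys the distance recursion of a centralized step, except for a factor $2/(1-\rho)$ on the quadratic term, where $1-\rho$ is the spectral gap (Lemma~\ref{Lstep}). The stability estimate follows at once, and each rate follows from a scalar recursion. The initial stepsize is arbitrary.
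\item We derive approximate truthfulness from the payment coefficient exactly as printed in~\cite{CW} (Lemma~\ref{Ltruth}). The main observation is that an agent who amplifies its gradient also amplifies its sampling noise, and pays for this at first order.
\item We bound the cumulative gain uniformly in the horizon for strongly convex objectives (Theorem~\ref{T2}), and we give counterexamples to the stronger claims.
\end{itemize}

Sections~\ref{sec:problem} and~\ref{sec:mech} recall the model and the mechanism. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:end} concludes. The proofs are in the Appendix.

\textit{Notations:} The Euclidean norm is $|\cdot|$. For random vectors, $\langle X,Y\rangle=\E[X^\top Y]$ and $\|X\|^2=\E|X|^2$. Bold symbols stack the vectors of the $N$ agents, $W$ acts on them as $W\otimes I_n$, and $\gf(\bth)$ stacks the gradients $\nabla f_i(\theta_i)$. Subtracting the average of the blocks of $\bs x$ from each block gives $\bs x^\perp$. Constants in $\cO(\cdot)$, rates in $o(\cdot)$, and thresholds for ``large $t$'' may depend on the problem data and on the parameters in~\eqref{par}. They never depend on the iteration $t$, the horizon $T$, or the actions chosen.

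\section{Problem Formulation and Preliminaries}\label{sec:problem}
\subsection{Distributed optimization and learning}
There are $N\ge2$ agents with objectives $f_i:\mathbb R^n\to\mathbb R$. We fix a minimizer $\theta^*$ of $F=\frac1N\sum_if_i$ and let $\bth^*$ stack $N$ copies of it. Agent $i$ has a set $\mathcal N_i$ of $\deg(i)$ neighbors. An off-diagonal entry $w_{ij}$ of $W$ is positive if $j\in\mathcal N_i$ and zero otherwise, and each row of $W$ sums to one.

\begin{assumption}\label{AW}
The matrix $W$ is symmetric, its eigenvalue $1$ is simple, and its other eigenvalues lie in $[-\rho,\rho]$ with $\rho<1$. We write $\gamma=1-\rho$.
\end{assumption}

At iteration $t$, agent $i$ draws fresh independent samples, which define a stochastic gradient map $g_{i,t}(\cdot)$. It plays an \emph{action}, which is a pair of scalars $a_{i,t}\ge1$ and $b_{i,t}\in\mathbb R$. Starting from a given $\bth'_0=\bth_0$, the iterates are
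\begin{equation}\label{alg}
\bth'_{t+1}=W\bth'_t-\lambda_t\bs m_t,\qquad m_{i,t}=a_{i,t}\,g_{i,t}(\theta'_{i,t})+b_{i,t}\,\xi_{i,t},\qquad t=0,\dots,T.
\end{equation}
The injected noise $\xi_{i,t}$ has mean zero and finite variance, and it is independent of all other draws. The truthful action is $(1,0)$. Unprimed iterates $\bth_t$ belong to the run in which every action is truthful. All runs use the same samples, and $\E_t$ denotes expectation given the draws made before iteration $t$.

\subsection{Game-theoretic framework}
Agent $i$ receives the reward $R_i(f_i(\theta'_{i,T+1}))$ and makes a net payment $P'_{i,t}$ at each iteration. When it is the only agent that deviates, its \emph{cumulative gain} is
\[
\mathcal G_{i,T}=\E\Big[R_i(f_i(\theta'_{i,T+1}))-\sum_{t=0}^TP'_{i,t}\Big]-\E\Big[R_i(f_i(\theta_{i,T+1}))-\sum_{t=0}^TP_{i,t}\Big].
\]
The protocol is \emph{$\epsilon$-incentive compatible} if $\mathcal G_{i,T}\le\epsilon$ for every agent and every sequence of its actions.

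In~\cite{CW}, strategic agents choose among the following actions (see Lemma~2 there, the discussion after it, and the remark that ends its proof).

\begin{definition}[Actions with nonnegative gain]\label{Dplus}
Let hats denote the run in which agent $i$ plays $(a,b)$ at iteration $t\le T$ and all other actions are truthful. The set $\cA^+_{i,t}$ consists of the actions $(a,b)$ for which
\[
\E\big[R_i(f_i(\hat\theta_{i,T+1}))-\hat P_{i,t}\big]\ge\E\big[R_i(f_i(\theta_{i,T+1}))-P_{i,t}\big].
\]
\end{definition}

\section{The Payment Mechanism}\label{sec:mech}
The mechanism of~\cite{CW} charges agent $i$ the amount
\begin{equation}\label{pay}
P_{i,t}=C_t\sum_{j\in\mathcal N_i}\big(|D_{i,t}|^2-|D_{j,t}|^2\big),\qquad D_{i,t}=\theta_{i,t+1}-2\theta_{i,t}+\theta_{i,t-1},\qquad\theta_{i,-1}=0,
\end{equation}
and likewise in the primed and hatted runs. We keep the original parameters. For $\lambda_0>0$, $\delta>0$, $v\in(\frac12,\frac23)$, and $r\in(1-v,v)$, they are
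\begin{equation}\label{par}
\lambda_t=\frac{\lambda_0}{(t+1)^v},\quad\kappa_t=\frac1{(t+1)^r},\quad C_t=\frac{4L_R\sqrt{6d_{t+1}}}{\min_i\deg(i)\,\lambda_t\kappa_t\delta},\quad d_t=t^{1-2v}\exp\frac{20H^2\lambda_0^2}{\gamma(2v-1)},
\end{equation}
with $L_R$ and $H$ as in Assumption~\ref{Af} below. Our theorems use only one property of $C_t$:
\begin{equation}\label{q}
C_t\lambda_t\text{ is a positive multiple of }(t+1)^{q/2},\qquad\text{where}\quad q:=2r+1-2v>3-4v>1-v.
\end{equation}

\section{Convergence Rate and Incentive-Compatibility Analysis}\label{sec:main}
Assumption~\ref{AW} and the next assumption are those of~\cite{CW}. Both are in force throughout.

\begin{assumption}\label{Af}
Each $R_i\circ f_i$ is $L_R$-Lipschitz, with $L_R>0$. Each map $g_{i,t}(\cdot)$ is $H$-Lipschitz, and $g_{i,t}(\theta)$ has mean $\nabla f_i(\theta)$ and variance at most $\sigma^2$. Either all $f_i$ are $\mu$-strongly convex, or all are convex and $L_f$-Lipschitz. In the second case we set $\mu=0$.
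\end{assumption}

Our one added hypothesis is used only where it is named. It holds, for instance, in the mean estimation problem that motivates~\cite{CW}.

\begin{assumption}\label{Anu}
There is $\nu>0$ such that $g_{i,t}(\theta)$ has variance at least $\nu^2$ for all $i$, $t$, and $\theta$.
\end{assumption}

\subsection{Convergence rate analysis}
We first show that the payments make manipulation die out.

\begin{lemma}\label{Ltruth}
Under Assumption~\ref{Anu}, there is a constant $c$, independent of $t$ and $T$, such that every $(a,b)\in\cA^+_{i,t}$ satisfies
\[
a-1\le c\,(t+1)^{-q},\qquad\|b\,\xi_{i,t}\|\le c\,(t+1)^{-q/2}.
\]
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\begin{theorem}[Convergence rate]\label{T1}
Suppose that one of the following conditions holds:
\begin{itemize}
\item[(a)] Assumption~\ref{Anu} holds, and $(a_{i,t},b_{i,t})\in\cA^+_{i,t}$ for all $i$ and $t$;
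\item[(b)] $\|(a_{i,t}-1)g_{i,t}(\theta'_{i,t})\|\le\kappa_t\delta$ and $\|b_{i,t}\xi_{i,t}\|\le\kappa_t\delta$ for all $i$ and $t$.
\end{itemize}
Then the following bounds hold for every agent $i$ and every $T\ge0$.

(i) In the strongly convex case,
\[
\E|\theta'_{i,T}-\theta^*|^2\le\|\bth'_T-\bth^*\|^2\le\frac{16N\lambda_0(\sigma^2+\delta^2)}{\mu(1-\rho)(T+1)^v}+\cO\Big(\frac1{(T+1)^{2v}}\Big).
\]

(ii) In the convex case,
\[
\frac1{T+1}\sum_{t=0}^T\E[F(\theta'_{i,t})-F(\theta^*)]\le K\,\frac{|\bth_0-\bth^*|^2+\sigma^2+L_f^2+\bar\delta^2}{(1-\rho)(T+1)^{1-v}}.
\]
Here $K$ depends only on $N,\lambda_0,v,r$. Under (a), $\bar\delta=\delta+c(1+L_f+\sigma)$ with $c$ from Lemma~\ref{Ltruth}. Under (b), $\bar\delta=\delta$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

All agents may manipulate at the same time. Condition (b) is the pair of bounds that the convergence proof of~\cite{CW} takes from Lemma~2 of that paper. Under (b), we recover both rates of~\cite[Theorem~1]{CW}, with $1/(1-\rho)$ in place of the displayed factor $H^2/(1-\rho)^2$. The initial error, which is explicit in (ii), is absorbed into the constants there. Under (a), the rates follow from the payments alone, but $\bar\delta$ depends on the instance through $c$.

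\begin{remark}
Lemma~\ref{Ltruth} needs a different argument from~\cite[Lemma~2]{CW}. The proof given there obtains $\|D_{i,t}\|=\cO(\lambda_t^2)$ by applying the Lipschitz condition to gradients from consecutive iterations. These gradients use different samples, and in fact $\|D_{i,t}\|\ge\nu\lambda_t$ under Assumption~\ref{Anu}. We show instead that $D_{i,t}$ is almost orthogonal to the mean gradient (Lemma~\ref{Lorth}). Remark~\ref{Rexact} gives a variant that allows exact gradients.
\end{remark}

\subsection{Incentive-compatibility analysis}
Theorem~2 of~\cite{CW} asserts $\mathcal G_{i,T}\le\epsilon$ for all $T$, with $\epsilon$ of order $L_R\delta(v+r)/(v+r-1)$. This is false, but the following weaker statement holds.

\begin{theorem}[Finite cumulative gain]\label{T2}
In the strongly convex case and under Assumption~\ref{Anu}, there is a finite $\epsilon$, independent of $T$, such that $\mathcal G_{i,T}\le\epsilon$ whenever $(a_{i,t},b_{i,t})\in\cA^+_{i,t}$ for all $t\le T$.
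\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

Examples~\ref{E3} and~\ref{E4} show that one cannot allow arbitrary actions, make $\epsilon$ of order $\delta$, or drop strong convexity.

\section{Counterexamples}\label{sec:ex}
The proofs of the theorems do not use this section. In every example, $N=2$, all entries of $W$ equal $\frac12$, $\lambda_0\in(0,\frac12]$ is arbitrary, and $v,r$ are any admissible exponents. In the first three, $n=1$ and $R_i(f)=-\sqrt{2f}$, so that $L_R=1$. No agent injects noise.

\begin{example}[Assumption~\ref{Anu} cannot be dropped from Theorem~\ref{T1}(a)]\label{E1}
Take exact gradients, $f_1=f_2=\frac12(\theta-3)^2$, $\bth_0=(2,4-2\lambda_0)$, and $\delta\le1$. Then $\theta_{1,1}=3$ and $D_{1,0}=-1$. The action $a_{1,0}=1+1/\lambda_0$ gives $\hat\theta_{1,1}=4$ and $\hat D_{1,0}=0$, which saves $C_0>1$. It loses at most $1$ in reward, because each matrix $W-\lambda_tI$ has norm at most one. So it lies in $\cA^+_{1,0}$. The truthful gradient of agent~1 vanishes at $t=1$, so $\cA^+_{1,1}$ contains $(a,0)$ for every $a\ge1$.

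Let agent~1 play both actions and be truthful afterward. Its gradient at $t=1$ is now $1$. For $T\ge2$, the average of the two iterates differs from $\theta^*=3$ by $(\mathrm{const}-\lambda_1a/2)\prod_{t=2}^{T-1}(1-\lambda_t)$, which is unbounded in $a$.
\end{example}

\begin{example}[Testing actions on the manipulated history does not help]\label{E2}
One could read Definition~\ref{Dplus} as starting both compared runs from the actual history at time $t$. Take exact gradients, $f_1=\frac12(\theta-1)^2$, $f_2=\frac12(\theta+3)^2$, and $\bth_0=(0,-1)$. Let agent~1 play $a_{1,t}=-\theta'_{2,t}/(2\lambda_t)$. By induction, $\theta'_{1,t}=0$, $\theta'_{2,t+1}=(\frac12-\lambda_t)\theta'_{2,t}-3\lambda_t\le-3\lambda_t$, and $a_{1,t}\ge1$. Each action minimizes the current payment, since $D'_{1,t}=0$. It does not lower the reward either: it moves agent~1 upward, and truthful steps are monotone and keep both iterates at most $1$. Thus every action passes the test, although $\theta'_{1,T}=0$ for all $T$ and $\theta^*=-1$.
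\end{example}

The remaining examples share one computation. Since $W^2=W$, the steps $\bs u_t=\lambda_t\bs m_t$ of any run satisfy
\[
\bs D'_t=-(\bs u_t-\bs u_{t-1})+(I-W)(\bs u_{t-1}-\bs u_{t-2}),\qquad t\ge2.
\]
Suppose that $\|m_{j,t}-\bar m_j-\omega_{j,t}\|\to0$, where the $\bar m_j$ are constants and the $\omega_{j,t}$ are mutually orthogonal, with $\|\omega_{j,t}\|^2=\varsigma_j$ for large $t$. Then $\|D'_{1,t}\|^2=(\frac72\varsigma_1+\frac12\varsigma_2+o(1))\lambda_t^2$, and symmetrically for agent~2. Hence
\begin{equation}\label{drift}
\E[P'_{1,t}]=\big(3(\varsigma_1-\varsigma_2)+o(1)\big)\,C_t\lambda_t^2.
\end{equation}
By~\eqref{q}, $C_t\lambda_t^2$ is a multiple of $(t+1)^{q/2-v}$, and $q/2-v>-\frac12$. So an agent that turns $\varsigma_1=\varsigma_2$ into $\varsigma_1<\varsigma_2$ saves more than $\sqrt T$ for all large $T$. Below, the $\zeta$'s are independent uniform signs, drawn afresh by each agent at each iteration.

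\begin{example}[Theorem~2 of~\cite{CW} fails]\label{E3}
Take $f_1=\frac12(\theta-1)^2$, $f_2=\frac12(\theta+1)^2$, $\bth_0=(\frac23,\frac23)$, and
\[
g_{1,t}(\theta)=\theta-1+\zeta/10,\qquad g_{2,t}(\theta)=\theta+1+\zeta'/10+\zeta''\sin\theta.
\]
All three assumptions hold. By Theorem~\ref{T1}(b), the truthful run converges to $0$, so $\varsigma_1=\varsigma_2=0.01$. The run with $a_{1,t}\equiv3$ is the truthful run for $(3f_1,f_2)$, so it converges to $\frac12$. For this run, $\varsigma_1=0.09<0.01+\sin^2\frac12=\varsigma_2$. The expected rewards are bounded, so~\eqref{drift} gives $\mathcal G_{1,T}\to\infty$ for every $\delta$.

Now let $T=0$. Here $\|\hat D_{1,0}\|^2=(2-\lambda_0a)^2/9+(\lambda_0a)^2/100$, which is at least $\frac14$ for $a=1$ and equals $\frac1{25}$ for $a=2/\lambda_0$. The second action changes the reward by less than $1$, so it gains at least $C_0/5-1$. For small $\delta$ it lies in $\cA^+_{1,0}$, and its gain is of order $1/\delta$.
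\end{example}

\begin{example}[Theorem~\ref{T2} fails for convex objectives]\label{E4}
Write $\theta=(x,y)$. Let $f_1=f_2$ depend only on $x$, with derivative $\max\{-1,\min\{x-6,0\}\}$, and let $R_i(f)=-f$. The map $g_{i,t}$ is the gradient of $f_i+\psi_i(x)(\zeta\sin y+\zeta'\cos y)$. Here $\psi_1\equiv\frac12$, while $\psi_2$ is smooth and nondecreasing, equals $\frac12$ for $x\le6$, and equals $1$ for $x\ge7$. All three assumptions hold. For $x\notin(6,7)$, the noise acts only on $y$ and has variance $\psi_i(x)^2$.

Start both agents at $(5,0)$. In the truthful run, $x$ increases to $6$, so $\varsigma_1=\varsigma_2=\frac14$. Let agent~1 play $a_{1,0}=5/\lambda_0$ and be truthful afterward. Then $x'_{1,1}=10$, and both agents have $x\ge7$ from $t=2$ on. The reward of agent~1 is maximal, and $\|D'_{1,0}\|^2=\frac{25}4<(5-\lambda_0)^2\le\|D_{1,0}\|^2$. So the action lies in $\cA^+_{1,0}$ for all $T$ and $\delta$. In this run $\varsigma_1=\frac14$ and $\varsigma_2=1$, and~\eqref{drift} gives $\mathcal G_{1,T}\to\infty$.
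\end{example}

\section{Conclusion}\label{sec:end}
Both convergence rates of Chen and Wang follow from one quadratic inequality. When the sampling noise is nondegenerate, their payments enforce enough truthfulness for these rates, in the sense of Definition~\ref{Dplus}. The payments do not bound the gain of an agent that plans over many iterations, because it can steer its neighbors into a region where their gradients are noisier. A guarantee against such agents would need a different payment rule or stronger assumptions.

\section*{Appendix}
\setcounter{subsection}{0}
We write $\Lambda=\sum_{t\ge0}\lambda_t^2<\infty$, and we use $0\le1-\lambda_{t+1}/\lambda_t\le1/(t+1)=o(\lambda_t)$ without comment. Projecting~\eqref{alg} gives
\begin{equation}\label{cons}
\|\bth'^{\perp}_{t+1}\|\le\rho\|\bth'^{\perp}_t\|+\lambda_t\|\bs m_t\|.
\end{equation}

\subsection{Auxiliary lemmas}
\begin{lemma}\label{Lstep}
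For all square-integrable $\bs z$ and $\bs u$,
\begin{equation}\label{step}
\|W\bs z-\bs u\|^2\le\|\bs z\|^2-2\langle\bs z,\bs u\rangle+\tfrac2\gamma\|\bs u\|^2.
\end{equation}
In particular, if $\bs x$ and $\bs y$ are determined before iteration $t$, then
\begin{equation}\label{stab}
\big\|W(\bs x-\bs y)-\lambda_t\big(\bs g_t(\bs x)-\bs g_t(\bs y)\big)\big\|\le\exp\big(-\mu\lambda_t+H^2\lambda_t^2/\gamma\big)\,\|\bs x-\bs y\|.
\end{equation}
\end{lemma}
\begin{proof}
Every eigenvalue $\pi$ of $W$ satisfies $1+\pi\ge\gamma$ and $1-\pi\ge0$. To obtain~\eqref{step}, sum the identity
\[
(\pi z-u)^2=z^2-2zu+\frac2{1+\pi}u^2-\frac{1-\pi}{1+\pi}\big((1+\pi)z-u\big)^2
\]
over an orthonormal eigenbasis and take expectations. For~\eqref{stab}, let $\bs z=\bs x-\bs y$ and $\bs u=\lambda_t(\bs g_t(\bs x)-\bs g_t(\bs y))$. Assumption~\ref{Af} gives $\langle\bs z,\bs u\rangle\ge\mu\lambda_t\|\bs z\|^2$ and $\|\bs u\|\le H\lambda_t\|\bs z\|$. Now apply~\eqref{step} and $1+x\le\exp x$.
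\end{proof}

\begin{lemma}\label{Lrate}
Write $g'_{i,t}=g_{i,t}(\theta'_{i,t})$. Suppose that, for some constants $\bar q>1-v$ and $c\ge0$ and for all $i$ and $t$,
\begin{equation}\label{hyp}
\|(a_{i,t}-1)g'_{i,t}\|\le(\delta+c\|g'_{i,t}\|)(t+1)^{-\bar q},\qquad\|b_{i,t}\xi_{i,t}\|\le\delta+c\,(t+1)^{-\bar q/2}.
\end{equation}
Then bounds (i) and (ii) of Theorem~\ref{T1} hold at every time, with $\bar\delta=\delta+c(1+L_f+\sigma)$ and $K=K(N,\lambda_0,v,\bar q)$.
\end{lemma}
\begin{proof}
Write $\bs m_t=\gf(\bth'_t)+\bs\omega_t+\bs p_t$ with $p_{i,t}=(a_{i,t}-1)g'_{i,t}$. Then $\E_t\bs\omega_t=0$ and $\|\bs\omega_t\|^2\le N(\sigma^2+\delta^2)+o(1)$.

(i) Since $\sum_i\nabla f_i(\theta^*)=0$, Assumption~\ref{AW} provides a vector $\bs h$ with $(I-W)\bs h=\gf(\bth^*)$. The point $\bs y_t=\bth^*-\lambda_t\bs h$ satisfies $W\bs y_t=\bs y_t+\lambda_t\gf(\bth^*)$. Hence $\bs z_t=\bth'_t-\bs y_t$ obeys
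\begin{align*}
\bs z_{t+1}&=W\bs z_t-\lambda_t\big(\gf(\bth'_t)-\gf(\bs y_t)+\bs\omega_t+\bs\varrho_t\big),\\
\bs\varrho_t&=\bs p_t+\gf(\bs y_t)-\gf(\bth^*)+(1-\lambda_{t+1}/\lambda_t)\bs h.
\end{align*}
Put $Z_t=\|\bs z_t\|$. We have $\|g'_{i,t}\|=\cO(1+Z_t)$ and $2\bar q>2-2v>v$, so $\|\bs\varrho_t\|^2=o(\lambda_t)(1+Z_t^2)$. By~\eqref{step}, strong convexity, and $2Z_t\|\bs\varrho_t\|\le\frac\mu2Z_t^2+\frac2\mu\|\bs\varrho_t\|^2$,
\[
Z_{t+1}^2\le\big(1-\tfrac32\mu\lambda_t\big)Z_t^2+\tfrac2\mu\lambda_t\|\bs\varrho_t\|^2+\tfrac6\gamma\lambda_t^2\big(H^2Z_t^2+\|\bs\omega_t\|^2+\|\bs\varrho_t\|^2\big).
\]
In particular, $Z_t=\cO(1)$ on any fixed initial segment. Let $S=N(\sigma^2+\delta^2)/\gamma$. For large $t$, the right-hand side is at most $(1-\mu\lambda_t)Z_t^2+7S\lambda_t^2$, and also $\mu\lambda_t\le1$ and $\lambda_t-\lambda_{t+1}\le\mu\lambda_t^2/8$. For such $t$,
\[
Z_{t+1}^2-8S\lambda_{t+1}/\mu\le(1-\mu\lambda_t)\big(Z_t^2-8S\lambda_t/\mu\big).
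\]
Since $\sum_{t<T}\lambda_t\ge\lambda_0T^{1-v}$, we get $Z_T^2\le8S\lambda_T/\mu+\cO(\exp(-\mu\lambda_0T^{1-v}))$. Bound (i) follows from $\|\bth'_T-\bth^*\|^2\le2Z_T^2+2\lambda_T^2|\bs h|^2$.

(ii) Now put $\bs z_t=\bth'_t-\bth^*$, $Z_t=\|\bs z_t\|$, and $G_t=\E[F(\theta'_{i,t})]-F(\theta^*)\ge0$. Since $\|g'_{j,t}\|\le L_f+\sigma$, we have $\|\bs p_t\|\le\sqrt N\,\bar\delta\,(t+1)^{-\bar q}$ and $\|\bs m_t\|\le M:=\sqrt N(L_f+\sigma+2\bar\delta)$. Convexity and $|\theta'_{j,t}-\theta'_{i,t}|\le2|\bs z_t^\perp|$ give
\[
\langle\bs z_t,\gf(\bth'_t)\rangle\ge\sum_j\E[f_j(\theta'_{j,t})-f_j(\theta^*)]\ge NG_t-2NL_f\|\bs z_t^\perp\|.
\]
Therefore~\eqref{step} yields
\begin{equation}\label{cvx}
Z_{t+1}^2+2N\lambda_tG_t\le Z_t^2+2\lambda_t\|\bs p_t\|Z_t+4NL_f\lambda_t\|\bs z_t^\perp\|+\tfrac2\gamma M^2\lambda_t^2.
\end{equation}
Multiplying~\eqref{cons} by $\lambda_{t+1}\le\lambda_t$ and summing gives $\gamma\sum_{t\le T}\lambda_t\|\bs z_t^\perp\|\le\lambda_0Z_0+M\Lambda$. Let $Y$ be the maximum of $Z_k^2+2N\sum_{t<k}\lambda_tG_t$ over $k\le T+1$. Summing~\eqref{cvx} shows that $Y\le A+2B\sqrt Y$, where
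\[
A=Z_0^2+\frac{4NL_f(\lambda_0Z_0+M\Lambda)+2M^2\Lambda}\gamma,\qquad B=\sqrt N\,\bar\delta\,\lambda_0\sum_{t\ge0}(t+1)^{-v-\bar q}<\infty.
\]
Hence $2N\lambda_T\sum_{t\le T}G_t\le Y\le2A+4B^2$, which gives bound (ii).
\end{proof}

\begin{lemma}\label{Lorth}
If $\|\bs m_t\|=\cO(1)$, then $\|\bth'_{t+1}-\bth'_t\|$ and $\|\bs D'_t\|$ are $\cO(\lambda_t)$. This applies to the truthful run, which also satisfies
\[
\varepsilon_t:=\lambda_t^{-1}\max_i|\langle D_{i,t},\nabla f_i(\theta_{i,t})\rangle|=\cO\big(\lambda_t\ln(t+2)\big).
\]
\end{lemma}
\begin{proof}
By~\eqref{cons} and $\lambda_{t+1}/\lambda_t\to1$, we have $\|\bth'^{\perp}_t\|=\cO(\lambda_t)$. The first claim follows from $\bth'_{t+1}-\bth'_t=(W-I)\bth'^{\perp}_t-\lambda_t\bs m_t$. In the truthful run $\|\bs m_t\|=\cO(1)$, by Assumption~\ref{Af} in the convex case and by Lemma~\ref{Lrate} in the strongly convex case.

For the last claim, we may assume that $t$ is so large that $\ell=1+\lceil\gamma^{-1}\ln t\rceil\le t/2$. Let $\tau=t-\ell$ and $\bs V_k=\E_\tau[\bth_{k+1}-\bth_k]$. Subtracting consecutive updates gives, for $\tau<k\le t$,
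\[
\bs V_k=W\bs V_{k-1}-\E_\tau\big[\lambda_k\gf(\bth_k)-\lambda_{k-1}\gf(\bth_{k-1})\big].
\]
By the first claim, the last term has norm $\cO(\lambda_t^2)$ and $\|\bs V_\tau\|=\cO(\lambda_t)$. The matrix $W$ has norm one, and $(W-I)W^{\ell-1}$ has norm at most $2\rho^{\ell-1}\le2/t$. Hence
\[
\|\E_\tau\bs D_t\|=\|\bs V_t-\bs V_{t-1}\|\le\|(W-I)W^{\ell-1}\bs V_\tau\|+\cO(\ell\lambda_t^2)=\cO(\ell\lambda_t^2).
\]
Since $\|\bth_t-\bth_\tau\|=\cO(\ell\lambda_t)$, we conclude that
\[
\langle D_{i,t},\nabla f_i(\theta_{i,t})\rangle=\langle\E_\tau D_{i,t},\nabla f_i(\theta_{i,\tau})\rangle+\langle D_{i,t},\nabla f_i(\theta_{i,t})-\nabla f_i(\theta_{i,\tau})\rangle=\cO(\ell\lambda_t^2).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{Ltruth}}
Let $s=a-1\ge0$, $g=g_{i,t}(\theta_{i,t})$, and $e=sg+b\xi_{i,t}$. By independence,
\begin{equation}\label{split}
\|e\|^2=s^2\|g\|^2+\|b\xi_{i,t}\|^2\ge s^2\nu^2+\|b\xi_{i,t}\|^2.
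\end{equation}
The deviation moves $\theta_{i,t+1}$ by $-\lambda_te$ and changes no other iterate that appears in $P_{i,t}$. So it raises the expected payment at iteration $t$ by
\[
C_t\deg(i)\big(\lambda_t^2\|e\|^2-2\lambda_t\langle D_{i,t},e\rangle\big).
\]
By~\eqref{stab}, it raises the expected reward by at most $L_R\Gamma\phi_t\lambda_t\|e\|$, where $\Gamma=\exp(H^2\Lambda/\gamma)$ and $\phi_t=\exp(-\mu\sum_{k=t+1}^T\lambda_k)\le1$. Thus $(a,b)\in\cA^+_{i,t}$ and~\eqref{q} imply
\begin{equation}\label{test}
\|e\|^2-\frac2{\lambda_t}\langle D_{i,t},e\rangle\le\beta_t\|e\|,\qquad\beta_t:=\frac{L_R\Gamma\phi_t}{C_t\lambda_t}=\cO\big((t+1)^{-q/2}\big).
\end{equation}

Let $\eta=g-\nabla f_i(\theta_{i,t})$. The vector $D_{i,t}+\lambda_t\eta$ is determined before iteration $t$, so $\langle D_{i,t},\eta\rangle=-\lambda_t\|\eta\|^2$. Also $\langle D_{i,t},\xi_{i,t}\rangle=0$. Hence~\eqref{test} gives
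\begin{equation}\label{key}
\|e\|^2+2s\big(\|\eta\|^2-\varepsilon_t\big)\le\beta_t\|e\|.
\end{equation}
By Lemma~\ref{Lorth}, there is $t_0$, independent of $T$, such that $\varepsilon_t\le\nu^2/2$ for $t\ge t_0$. For these $t$ we have $\|e\|^2+s\nu^2\le\beta_t\|e\|$, and therefore
\begin{equation}\label{final}
\|b\xi_{i,t}\|\le\|e\|\le\beta_t,\qquad s\le\frac{\beta_t^2}{4\nu^2}.
\end{equation}
For $t<t_0$, \eqref{test} and the Cauchy--Schwarz inequality give $\|e\|\le\beta_t+2\|D_{i,t}\|/\lambda_t=\cO(1)$. Then $s$ and $\|b\xi_{i,t}\|$ are $\cO(1)$ by~\eqref{split}, and we enlarge $c$ to cover these finitely many $t$. \qed

\subsection{Proof of Theorem~\ref{T1}}
Under (a), Lemma~\ref{Ltruth} gives~\eqref{hyp} with $\bar q=q$. Under (b), \eqref{hyp} holds with $\bar q=r$ and $c=0$. In both cases $\bar q>1-v$, so Lemma~\ref{Lrate} applies. \qed

\begin{remark}[Exact gradients]\label{Rexact}
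Inequality~\eqref{key} does not use Assumption~\ref{Anu}. Suppose instead that $\inf_{i,t}\|g_{i,t}(\theta_{i,t})\|>0$, which allows $\sigma=0$. The equality in~\eqref{split} gives $s=\cO(\|e\|)$, so~\eqref{key} gives $\|e\|=\cO(\beta_t+\varepsilon_t)$. Since $q/2<v$, condition~\eqref{hyp} holds with $\bar q=q/2$, and both rates follow whenever $r>\frac12$. If, in addition, $d_t$ is replaced by a sequence bounded away from zero, then $\beta_t=\cO(\kappa_t)$, and both rates follow for every $r\in(1-v,v)$ with $\bar q=r$. This covers the variant of~\eqref{par} in which $t^{1-2v}$ stands inside the exponential.
\end{remark}

\subsection{Proof of Theorem~\ref{T2}}
All sums run over $t\le T$. Put $\bs z_t=\bth'_t-\bth_t$, $e'_t=m_{i,t}-g'_{i,t}$, and $J_t=C_t\lambda_t$. By Lemmas~\ref{Ltruth} and~\ref{Lrate}, the norms $\|\bs z_t\|$, $\|g'_{i,t}\|$, and $\|\bs m_t\|$ are $\cO(1)$. In particular, the change in reward is $\cO(1)$. By~\eqref{pay} and Lemma~\ref{Lorth},
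\[
|\E[P'_{i,t}-P_{i,t}]|\le NC_t\|\bs D'_t+\bs D_t\|\,\|\bs D'_t-\bs D_t\|=\cO(J_t)\big(\|\bs z_{t+1}-\bs z_t\|+\|\bs z_t-\bs z_{t-1}\|\big).
\]
Since $\bs z_{-1}=\bs z_0=0$ and $J_{t+1}/J_t=1+o(\lambda_t)$, it suffices to show that $\sum J_t\|\bs z_{t+1}-\bs z_t\|=\cO(1)$.

By~\eqref{final}, $\|e'_t\|=\cO(\beta_t)$ for $t\ge t_0$. Because $\mu>0$, we have $\lambda_t\phi_t=\cO(\phi_t-\phi_{t-1})$, so
\[
\sum J_t\lambda_t\|e'_t\|=\cO(1)+\cO\Big(\sum\lambda_t\phi_t\Big)=\cO(1).
\]
For large $t$, \eqref{stab} gives
\[
J_{t+1}\|\bs z_{t+1}\|\le\big(1-\tfrac12\mu\lambda_t\big)J_t\|\bs z_t\|+2J_t\lambda_t\|e'_t\|,
\]
and summing yields $\sum J_t\lambda_t\|\bs z_t\|=\cO(1)$. Write $\bs z_{t+1}=W\bs z_t-\bs u_t$. Then $\|\bs u_t\|\le\lambda_t(H\|\bs z_t\|+\|e'_t\|)$, so $\sum J_t\|\bs u_t\|=\cO(1)$. For large $t$ we also have
\[
J_{t+1}\|\bs z_{t+1}^\perp\|\le\tfrac{1+\rho}2J_t\|\bs z_t^\perp\|+2J_t\|\bs u_t\|,
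\]
so $\sum J_t\|\bs z_t^\perp\|=\cO(1)$. The identity $\bs z_{t+1}-\bs z_t=(W-I)\bs z_t^\perp-\bs u_t$ completes the proof. \qed

\end{document}
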